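\documentclass{article}
\usepackage[margin=1truein]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\Pred}{Pred}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lVert #1\rVert_{\mathrm{rms}}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\sm}{\mathrm{sm}}
\newcommand{\LH}{L_\beta^{\mathrm{H}}}
\newcommand{\Lsm}{L_{\mathcal{L}}^{\mathrm{sm}}}

\title{A Short Convergence Proof for a Finite-Difference\\ Gradient Method under Performative Prediction}
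\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Hamaguchi, Hikima, Sawada, and Takeda (2026) on performative prediction, a setting in which the data respond to the deployed model.
The theorem says that a projected gradient method, which estimates this response by finite differences, reaches $\epsilon$-stationarity with $O(n^{2.5}\epsilon^{-5})$ samples.
Its original proof passes through four propositions and eight lemmas.
We give a short, self-contained proof with the same assumptions, stepsizes, and constants.
It rests on two inequalities.
The first is a perturbation bound for the gradient formula, which contains both the smoothness of the objective and the error of the gradient estimator as special cases.
The second bounds the squared distance to the feasible set from both sides and gives the descent of an inexact projected step at once.
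\end{abstract}

\section{Introduction}

Most learning algorithms minimize an expected loss under a distribution that the learner cannot influence.
Deployed models often do influence it: when a lender changes its scoring rule, applicants change their applications.
\emph{Performative prediction} \citep{perdomo2020} describes this effect by letting the distribution depend on the model parameter $\theta\in\R^n$.
For a parametric family $\{\cD_\gamma\}$, the problem is
\begin{equation}\label{eq:problem}
    \underset{\theta\in\Theta}{\mathrm{minimize}}\quad
    \cL(\theta)\coloneqq\E_{z\sim\cD_{\beta(\theta)}}[\ell(z;\theta)].
\end{equation}
The loss $\ell$ and the family are given, while the map $\beta$ can be observed only through samples.

\paragraph{Research Question}

\citet{hamaguchi2026} approach Problem~\eqref{eq:problem} by inserting estimates of $\beta$ and its Jacobian into the formula for $\nabla\cL$ and taking projected steps.
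Their Theorem~1 gives the sample complexity $O(n^{2.5}\epsilon^{-5})$, with explicit parameter choices, for a wide range of losses and distributions.
The proof occupies their Appendices~B--E, and we know of no other proof.
This leads to the following question.

\medskip
\emph{Is there a short argument for this theorem that gives up nothing in its assumptions or constants?}

\paragraph{Our Contributions}

We give such an argument.
It keeps the usual plan of combining a descent inequality with a mean-square error bound, and it removes most of the intermediate results (Table~\ref{tab:comparison}).
\begin{enumerate}[label=(\arabic*)]
    \item \emph{Smoothness and estimation error are one estimate.}
          The true gradient at another point and the estimated gradient at the current point come from the same formula with perturbed inputs.
          One perturbation bound therefore replaces two separate analyses, each of which treated two gradient components in turn.
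    \item \emph{Descent is a comparison of distances.}
          We compare both the exact and the inexact projected step with the squared distance to the feasible set.
          The required inequality then splits into the tangent inequality of a convex function and the Pythagorean inequality.
          No estimated gradient mapping is needed.
    \item \emph{Bias and noise form one residual.}
          At the prescribed radius $\delta$, every perturbed observation is within $O(\delta^3)$ of a quadratic in root mean square, and centered differences are exact on quadratics.
\end{enumerate}

\begin{table}[t]
    \centering
    \caption{How each part of the theorem is obtained. The numbers in the middle column are those of the cited paper.}
    \label{tab:comparison}
    \medskip
    {\small
    \begin{tabular}{lll}
        \toprule
        Part & \citet{hamaguchi2026} & This paper\\
        \midrule
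        Finiteness of the constants & Lemma 1, Proposition 1 & one majorant (Proposition~\ref{prop:constants})\\
        Smoothness of $\cL$ & Lemmas 2--5, Proposition 2 & Proposition~\ref{prop:stability} with exact inputs\\
        Gradient error & Lemmas 2--3, Proposition 4 & Proposition~\ref{prop:stability} with estimated inputs\\
        Jacobian error & Lemma 8 & exactness on quadratics\\
        Inexact projected step & Lemmas 6--7, Proposition 3 & squared distance (Proposition~\ref{prop:distance})\\
        \bottomrule
    \end{tabular}}
\end{table}

\paragraph{Related Work}

The algorithm, the assumptions, and the theorem below are all due to \citet{hamaguchi2026}, who build on the performative gradient of \citet{izzo2021}.
\citet[Lemmas~1 and~3]{hikima2025} follow the same overall plan for an unconstrained zeroth-order method.
The more recent guarantees of \citet{chayti2026} and \citet{du2026} concern different algorithms, which use no parametric family.

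Our tools are classical.
Separating the errors in an inner map and in its Jacobian is standard in compositional optimization \citep{wang2017}.
Our bound on derivatives of expectations is the Cauchy--Schwarz step of the Cram\'er--Rao inequality, which also underlies Lemmas~2 and~3 of \citet{hamaguchi2026}.
Exact and inexact proximal steps are compared by \citet{ghadimi2016}, \citet{reddi2016}, and \citet{li2018}, and the unconstrained form of the descent inequality~\eqref{eq:descent} appears in \citet{li2021}.
For the convexity and the gradient of the squared distance, see \citet{moreau1965}.
What we add is the shorter route from these tools to the theorem.

\paragraph{Notation}

We write $\norm{\cdot}$ for the Euclidean norm and the associated operator norms, and $e_1,\dots,e_n$ for the standard basis of $\R^n$.
For a random vector or matrix $X$, let $\rms{X}\coloneqq(\E\norm{X}^2)^{1/2}$.
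This satisfies the triangle inequality.

\section{Preliminaries}

Let $\Theta\subseteq\R^n$ and $B\subseteq\R^m$ be the sets of model and distribution parameters.
Let $J(\theta)\in\R^{m\times n}$ be the Jacobian of $\beta\colon\R^n\to\R^m$.
For $\gamma\in B$, the distribution $\cD_\gamma$ on $\R^d$ has a density $p(\cdot;\gamma)$ with respect to a fixed $\sigma$-finite measure.
We denote its expectation by $\E_\gamma$, its variance by $\Var_\gamma$, and its score by $s(z;\gamma)\coloneqq\nabla_\gamma\ln p(z;\gamma)$.

\paragraph{The Gradient as a Function of Three Inputs}

For $\theta\in\Theta$, $\gamma\in B$, and $A\in\R^{m\times n}$, set
\begin{equation*}
    G(\theta;\gamma)\coloneqq\E_\gamma[\ell(z;\theta)s(z;\gamma)],
    \qquad
    \Phi(\theta,\gamma,A)\coloneqq\E_\gamma[\nabla_\theta\ell(z;\theta)]+A^\top G(\theta;\gamma).
\end{equation*}
The chain rule, justified in Proposition~\ref{prop:constants}, takes the form
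\begin{equation}\label{eq:gradient}
    \nabla\cL(\theta)=\Phi\bigl(\theta,\beta(\theta),J(\theta)\bigr).
\end{equation}

\paragraph{Measure of Stationarity}

For $\delta>0$, let $\Theta_\delta\coloneqq\{\theta\in\Theta\mid\theta\pm\delta e_i\in\Theta\text{ for all }i\}$.
When $\Theta$ is convex, each $\theta\in\Theta_\delta$ is interior to $\Theta$, because $\Theta$ contains the convex hull of the points $\theta\pm\delta e_i$.
With $P$ the Euclidean projection onto $\Theta_\delta$, stationarity is measured by the gradient mapping
\begin{equation*}
    \cG_\alpha(\theta)\coloneqq\frac1\alpha\Bigl(\theta-P\bigl(\theta-\alpha\nabla\cL(\theta)\bigr)\Bigr).
\end{equation*}

\section{The Algorithm}

Algorithm~\ref{alg:main} is Algorithm~1 of \citet{hamaguchi2026}, written in terms of $\Phi$.
It uses an estimator $\Pred$ that maps a batch of samples to a point of $B$, and it draws $(2n+1)b$ samples per iteration.
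As in the original analysis, $\Phi$ is evaluated exactly, since it involves only the known loss and family.

\begin{algorithm}[ht]
    \caption{DSA-PGM \citep{hamaguchi2026}}
    \label{alg:main}
    \begin{algorithmic}[1]
        \REQUIRE $\delta>0$, $\theta_0\in\Theta_\delta$, batch size $b$, stepsize $\alpha>0$.
        \FOR{$t=0,1,2,\dots$}
        \STATE Draw $b$ fresh i.i.d.\ samples from $\cD_{\beta(\theta_t)}$ and from each $\cD_{\beta(\theta_t\pm\delta e_i)}$, $i=1,\dots,n$.
        \STATE Apply $\Pred$ to these batches to obtain $\hat\beta_t$ and $\hat\beta_{t,i}^\pm$, respectively.
        \STATE Let $\hat J_t$ be the matrix with columns $(\hat\beta_{t,i}^+-\hat\beta_{t,i}^-)/(2\delta)$.
        \STATE Set $g_t\gets\Phi(\theta_t,\hat\beta_t,\hat J_t)$ and $\theta_{t+1}\gets P(\theta_t-\alpha g_t)$.
        \ENDFOR
    \end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

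This section fixes the constants, states the two inequalities, and derives the theorem from them.

\paragraph{Assumptions}

The following is Assumption~1 of \citet{hamaguchi2026}, in the precise form of their Appendix~A.1, with its eight items grouped into four.

\begin{assumption}\label{asm:main}
    \leavevmode
    \begin{enumerate}[label=\arabic*.,ref=\theassumption.\arabic*]
        \item\label{asm:sets}
              The sets $\Theta$, $\Theta_\delta$, and $B$ are nonempty, compact, and convex.
              The map $\beta$ is $C^3$ and sends $\Theta$ into $B$.
        \item\label{asm:regular}
              The loss is $C^2$.
              The densities share one support and are $C^2$ in $\gamma\in B$, and derivatives in $\gamma$ may be taken under the integral sign.
        \item\label{asm:growth}
              Uniformly on $\Theta\times B$, the quantities $\norm{s}$, $\norm{\partial_\gamma s}$, $|\ell|$, $\norm{\nabla_\theta\ell}$, $\norm{\nabla_\theta^2\ell}$ are bounded by constant multiples of $1+\norm{z}^{q_1},\dots,1+\norm{z}^{q_5}$, respectively, for some integers $q_k\ge0$.
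              Moreover, $\sup_{\gamma\in B}\E_\gamma\norm{z}^q<\infty$ for
              \[
                  q\coloneqq\max\{2q_1+q_3,\ q_2+q_3,\ 2q_3,\ 2q_4,\ q_1+q_4,\ q_5\}.
              \]
        \item\label{asm:estimator}
              There are $\sigma_{\max}\ge0$ and a positive integer $b_{\min}$ such that, for every $\theta\in\Theta$, the output $\hat\beta\in B$ of $\Pred$ on $b\ge b_{\min}$ i.i.d.\ samples from $\cD_{\beta(\theta)}$ obeys $\rms{\hat\beta-\beta(\theta)}\le\sigma_{\max}/\sqrt b$.
    \end{enumerate}
\end{assumption}

The first proposition records that the quantities in the theorem are well defined.
Appendix~\ref{app:constants} contains the routine check.

\begin{proposition}\label{prop:constants}
    Under Assumption~\ref{asm:main}, $\cL$ is bounded on $\Theta$ and \eqref{eq:gradient} holds on $\Theta_\delta$.
    There are finite nonnegative constants such that, for all $\theta,\theta'\in\Theta$ and $\gamma,\gamma'\in B$,
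    \begin{gather}
        \E_\gamma\norm{s(z;\gamma)}^2\le I_{\max},\qquad
        \Var_\gamma[\ell(z;\theta)]\le M_\ell,\qquad
        \E_\gamma\norm{\nabla_\theta\ell(z;\theta)}^2\le(L_\ell^{\Lip})^2,\label{eq:moments}\\
        \E_{\beta(\theta)}\norm{\nabla_\theta\ell(z;\theta)-\nabla_\theta\ell(z;\theta')}\le L_\ell^{\sm}\norm{\theta-\theta'},\label{eq:loss}\\
        \norm{G(\theta;\gamma)-G(\theta';\gamma')}\le L_{G,\theta}^{\Lip}\norm{\theta-\theta'}+L_{G,\beta}^{\Lip}\norm{\gamma-\gamma'},\label{eq:G}
    \end{gather}
    and $\beta$, $J$, $\partial_\theta^2\beta$ are Lipschitz on $\Theta$ with constants $L_\beta^{\Lip}$, $L_\beta^{\sm}$, $\LH$, respectively.
\end{proposition}

Together with $\cL_*\coloneqq\inf_\Theta\cL>-\infty$, these bounds are Conditions~1--6 of \citet{hamaguchi2026}; note that $\E_\gamma\norm{s}^2$ is the trace of the Fisher information.
Fix any constants that satisfy them, and put
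\begin{equation*}
    \kappa_\theta\coloneqq L_\ell^{\sm}+L_\beta^{\Lip}L_{G,\theta}^{\Lip},\qquad
    \kappa_\beta\coloneqq L_\ell^{\Lip}\sqrt{I_{\max}}+L_\beta^{\Lip}L_{G,\beta}^{\Lip},\qquad
    \kappa_J\coloneqq\sqrt{M_\ell I_{\max}}.
\end{equation*}
The three constants of the original theorem are then exactly
\begin{gather*}
    \Lsm\coloneqq\kappa_\theta+\kappa_\beta L_\beta^{\Lip}+\kappa_JL_\beta^{\sm},\\
    C_1\coloneqq3\Bigl((L_\ell^{\Lip})^2I_{\max}+(L_\beta^{\Lip}L_{G,\beta}^{\Lip})^2\Bigr)\sigma_{\max}^2,\qquad
    C_2\coloneqq3\kappa_J^2\Bigl(\frac{(\LH)^2}{12}+\frac{3\sigma_{\max}^2}{2}\Bigr).
\end{gather*}

\paragraph{Technical Propositions}

Both inequalities are deterministic.
The first measures the effect of perturbing the three inputs in \eqref{eq:gradient} and is proved in Appendix~\ref{app:stability}.

\begin{proposition}\label{prop:stability}
    Under Assumption~\ref{asm:main}, all $\theta,\theta'\in\Theta_\delta$, $\gamma\in B$, and $A\in\R^{m\times n}$ satisfy
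    \begin{equation*}
        \norm{\nabla\cL(\theta)-\Phi(\theta',\gamma,A)}
        \le\kappa_\theta\norm{\theta-\theta'}+\kappa_\beta\norm{\beta(\theta)-\gamma}+\kappa_J\norm{J(\theta)-A}.
    \end{equation*}
\end{proposition}

The second concerns only the projection and is proved in Appendix~\ref{app:distance}.

\begin{proposition}\label{prop:distance}
    Let $P$ be the projection onto a nonempty closed convex set $C\subseteq\R^n$.
    For $x\in C$ and $u,v\in\R^n$,
    \begin{equation*}
        \norm{u-Pv}^2-\norm{u-v}^2\ \le\ \norm{u-Pu}^2\ \le\ \norm{u-x}^2-\norm{x-Pu}^2.
    \end{equation*}
\end{proposition}

As a function of $u$, the middle term is the squared distance to $C$, which is convex, and the left-hand side is its tangent at $v$.
The upper bound is the Pythagorean inequality.
Without the middle term, the statement is a rescaled form of Lemma~7 of \citet{hamaguchi2026}.

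\paragraph{Sample Complexity Analysis}

We can now prove the theorem.

\begin{theorem}[{\citealp[Theorem~1]{hamaguchi2026}}]\label{thm:main}
    Let $\epsilon>0$ and $0<\alpha\le1/\Lsm$.
    Under Assumption~\ref{asm:main}, run Algorithm~\ref{alg:main} from $\theta_0\in\Theta_\delta$ with $\delta=b^{-1/6}$, where $b$ and $T$ are the least positive integers with
    \begin{equation*}
        b\ge\max\Bigl\{b_{\min},\ \frac{3C_1}{\epsilon^2},\ \frac{(3nC_2)^{3/2}}{\epsilon^3}\Bigr\},
        \qquad
        T\ge\frac{6(\cL(\theta_0)-\cL_*)}{\alpha\epsilon^2}.
    \end{equation*}
    Then
    \begin{equation*}
        \frac1T\sum_{t=0}^{T-1}\E\norm{\cG_\alpha(\theta_t)}^2\le\epsilon^2,
    \end{equation*}
    and these $T$ iterations use $T(2n+1)b=O(n^{2.5}\epsilon^{-5})$ samples.
\end{theorem}

The $O(\cdot)$ has its usual meaning here: $\epsilon\le1$, and $\alpha$, $\cL(\theta_0)-\cL_*$, $b_{\min}$, $C_1$, $C_2$ count as constants.

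\begin{proof}
    \emph{Descent.}
    Proposition~\ref{prop:stability} with $(\gamma,A)=(\beta(\theta'),J(\theta'))$ shows that $\nabla\cL$ is Lipschitz on $\Theta_\delta$ with constant $\Lsm\le1/\alpha$.
    Let $x=\theta_t$, $u=x-\alpha\nabla\cL(x)$, and $v=x-\alpha g_t$, so that $\theta_{t+1}=Pv$.
    Integrating $\nabla\cL$ along the segment from $x$ to $Pv$, completing the square, and applying Proposition~\ref{prop:distance}, we get
    \begin{align}
        2\alpha\bigl(\cL(\theta_{t+1})-\cL(\theta_t)\bigr)
         &\le2\alpha\nabla\cL(x)^\top(Pv-x)+\norm{Pv-x}^2
          =\norm{u-Pv}^2-\norm{u-x}^2\notag\\
         &\le\norm{u-v}^2-\norm{x-Pu}^2
          =\alpha^2\norm{\nabla\cL(\theta_t)-g_t}^2-\alpha^2\norm{\cG_\alpha(\theta_t)}^2.\label{eq:descent}
    \end{align}

    \emph{Error.}
    Since $b^{-1/2}=\delta^3$, Assumption~\ref{asm:estimator}, applied conditionally on $\theta_t$, bounds the root-mean-square error of each of $\hat\beta_t$ and $\hat\beta_{t,i}^\pm$ by $\sigma_{\max}\delta^3$.
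    The second-order Taylor polynomial $Q$ of $\beta$ at $\theta_t$ is within $\LH\delta^3/6$ of $\beta$ at the points $\theta_t\pm\delta e_i$.
    Hence the residuals $\xi_i^\pm\coloneqq\hat\beta_{t,i}^\pm-Q(\theta_t\pm\delta e_i)$ satisfy
    \begin{equation*}
        \rms{\xi_i^\pm}\le\rho\delta^3,\qquad\rho\coloneqq\sigma_{\max}+\LH/6.
    \end{equation*}
    Centered differences are exact for $Q$, so the $i$-th column of $\hat J_t-J(\theta_t)$ is $(\xi_i^+-\xi_i^-)/(2\delta)$.
    Bounding the operator norm by the Frobenius norm gives $\rms{\hat J_t-J(\theta_t)}\le\sqrt n\,\rho\delta^2$.
    Proposition~\ref{prop:stability} with $\theta=\theta'=\theta_t$ and $(\gamma,A)=(\hat\beta_t,\hat J_t)$ now yields
    \begin{equation}\label{eq:error}
        \E\norm{\nabla\cL(\theta_t)-g_t}^2
        \le\bigl(\kappa_\beta\sigma_{\max}\delta^3+\kappa_J\sqrt n\,\rho\delta^2\bigr)^2
        \le\frac{C_1}{b}+\frac{nC_2}{b^{2/3}}.
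    \end{equation}
    For the last step, split $\kappa_\beta$ into its two summands, and use $(a_1+a_2+a_3)^2\le3(a_1^2+a_2^2+a_3^2)$ together with
    $\rho^2\le\rho^2+\frac12(\sigma_{\max}-\LH/3)^2=\frac1{12}(\LH)^2+\frac32\sigma_{\max}^2$.

    \emph{Summation.}
    Sum \eqref{eq:descent} over $t<T$, use $\cL(\theta_T)\ge\cL_*$, take expectations, and insert \eqref{eq:error}:
    \begin{equation*}
        \frac1T\sum_{t=0}^{T-1}\E\norm{\cG_\alpha(\theta_t)}^2
        \le\frac{2(\cL(\theta_0)-\cL_*)}{\alpha T}+\frac{C_1}{b}+\frac{nC_2}{b^{2/3}}
        \le\frac{\epsilon^2}{3}+\frac{\epsilon^2}{3}+\frac{\epsilon^2}{3}.
    \end{equation*}
    The sample count follows from $T=O(\epsilon^{-2})$ and $b=O(n^{1.5}\epsilon^{-3})$.
\end{proof}

\section{Conclusion}

We derived the theorem of \citet{hamaguchi2026}, with its original constants, from one perturbation bound used twice and one two-sided bound on a squared distance.
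Like the original proof, the argument allows $\Pred$ to be biased and needs no independence between the batches of one iteration.
Finite differences enter only through the bound on $\rms{\hat J_t-J(\theta_t)}$, so this is the one estimate to redo for another Jacobian estimator.

\appendix

\section{Proof of Proposition 1 (Finiteness of the Constants)}
\label{app:constants}

\begin{proof}
    By Assumption~\ref{asm:growth}, a single function $W(z)=K(1+\norm{z}^q)$ with $\sup_{\gamma\in B}\E_\gamma W<\infty$ dominates
    \begin{equation*}
        \norm{s}^2,\qquad\ell^2,\qquad\norm{\nabla_\theta\ell}^2,\qquad
        \norm{\nabla_\theta^2\ell},\qquad\norm{s}\,\norm{\nabla_\theta\ell},\qquad
        \norm{\ell\,(ss^\top+\partial_\gamma s)}
    \end{equation*}
    on $\Theta\times B$.
    The first three bounds give \eqref{eq:moments} and the boundedness of $\cL$.
    The next two make $\nabla_\theta\ell$ and $\ell s$ Lipschitz in $\theta$ on the convex set $\Theta$, with constant $W(z)$.
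    This gives \eqref{eq:loss} and the $\theta$-part of \eqref{eq:G}.
    The last one bounds $\partial_\gamma G=\E_\gamma[\ell\,(ss^\top+\partial_\gamma s)]$ on the convex set $B$, which gives the $\gamma$-part.
    The constants for $\beta$ exist because its first three derivatives are bounded on the compact convex set $\Theta$.

    Finally, let $F(\theta,\gamma)\coloneqq\E_\gamma[\ell(z;\theta)]$ for $\theta$ interior to $\Theta$ and $\gamma\in B$.
    Dominated convergence gives $\nabla_\theta F=\E_\gamma[\nabla_\theta\ell]$, and Assumption~\ref{asm:regular} gives $\nabla_\gamma F=G$.
    The latter is jointly continuous by \eqref{eq:G}, so $F$ is differentiable.
    The chain rule for $\cL(\theta)=F(\theta,\beta(\theta))$ is \eqref{eq:gradient}.
\end{proof}

\section{Proof of Proposition 2 (Perturbation Bound)}
\label{app:stability}

\begin{proof}
    Let $h$ be either $\nabla_\theta\ell(\cdot;\theta')$ or $\ell(\cdot;\theta')-c$ with $c$ a constant.
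    By Assumption~\ref{asm:regular} and the Cauchy--Schwarz inequality,
    \begin{equation*}
        \norm{\partial_\gamma\E_\gamma[h]}=\norm{\E_\gamma[hs^\top]}\le\bigl(I_{\max}\,\E_\gamma\norm{h}^2\bigr)^{1/2}
        \qquad\text{for all }\gamma\in B.
    \end{equation*}
    With \eqref{eq:moments}, the first choice shows that $\gamma\mapsto\E_\gamma[\nabla_\theta\ell(z;\theta')]$ is $L_\ell^{\Lip}\sqrt{I_{\max}}$-Lipschitz on $B$.
    For the second choice, the left-hand side is $\norm{G(\theta';\gamma)}$ whatever $c$ is, and minimizing over $c$ gives $\norm{G(\theta';\gamma)}\le\kappa_J$.
    Also, $\norm{J(\theta)}\le L_\beta^{\Lip}$ since $\theta$ is interior to $\Theta$.

    By \eqref{eq:gradient}, $\nabla\cL(\theta)-\Phi(\theta',\gamma,A)$ is the sum of the four vectors whose norms appear below.
    These three facts, \eqref{eq:loss}, and \eqref{eq:G} give
    \begin{align*}
        \norm{\E_{\beta(\theta)}[\nabla_\theta\ell(z;\theta)-\nabla_\theta\ell(z;\theta')]}
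         &\le L_\ell^{\sm}\norm{\theta-\theta'},\\
        \norm{\E_{\beta(\theta)}[\nabla_\theta\ell(z;\theta')]-\E_\gamma[\nabla_\theta\ell(z;\theta')]}
         &\le L_\ell^{\Lip}\sqrt{I_{\max}}\,\norm{\beta(\theta)-\gamma},\\
        \norm{J(\theta)^\top\bigl(G(\theta;\beta(\theta))-G(\theta';\gamma)\bigr)}
         &\le L_\beta^{\Lip}\bigl(L_{G,\theta}^{\Lip}\norm{\theta-\theta'}+L_{G,\beta}^{\Lip}\norm{\beta(\theta)-\gamma}\bigr),\\
        \norm{(J(\theta)-A)^\top G(\theta';\gamma)}
         &\le\kappa_J\norm{J(\theta)-A}.
    \end{align*}
    Adding the four lines proves the claim.
\end{proof}

\section{Proof of Proposition 3 (Squared-Distance Bounds)}
\label{app:distance}

\begin{proof}
    The optimality condition of the projection is $(y-Py)^\top(w-Py)\le0$ for $y\in\R^n$ and $w\in C$.
    With $(y,w)=(u,x)$, it gives $\norm{u-x}^2\ge\norm{u-Pu}^2+\norm{x-Pu}^2$, which is the upper bound.
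    With $(y,w)=(v,Pu)$ and $r\coloneqq v-Pv$, it gives the first inequality in
    \begin{equation*}
        \norm{u-Pv}^2-\norm{u-v}^2
        =2r^\top(u-Pv)-\norm{r}^2
        \le2r^\top(u-Pu)-\norm{r}^2
        \le\norm{u-Pu}^2.
    \end{equation*}
    The second inequality is $\norm{u-Pu-r}^2\ge0$.
\end{proof}

\end{document}
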